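\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,mathtools,natbib,algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\DeclarePairedDelimiter{\ceil}{\lceil}{\rceil}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Hb}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ea}{\mathcal{E}_{\mathrm{approx}}}
\newcommand{\Fit}{\mathrm{Fit}}
\newcommand{\Proj}{\mathrm{Proj}_{\W}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{When Is Truncation Necessary to Overcome\\ the Deadly Triad in $Q$-Learning?}
\author{Claude}
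\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Clarke, and Maguluri showed that a target network combined with truncation stabilizes $Q$-learning with linear function approximation. We ask whether a better, possibly nonlinear, function class could take the place of truncation. For any closed class with an affine output layer, convex or not, we prove that $Q$-learning with a target network and least-squares fitting stays bounded on all MDPs \textit{if and only if} the class already contains the truncations of its members. Otherwise, under every sampling distribution of full support, it diverges on a one-state episodic MDP once the discount factor exceeds an explicit threshold. For instance, every tanh network with fewer parameters than unit-norm inputs can diverge, even when trained to global optimality. We also determine when truncation can be dropped on a given MDP. With linear features, the target network alone achieves an $\tilde{\mathcal{O}}(\epsilon^{-2})$ sample complexity, up to a function approximation error, whenever that error is below $\gamma/(1+\gamma)$. This threshold is sharp.
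\end{abstract}

\section{Introduction}
Bootstrapping, off-policy sampling, and function approximation together can make $Q$-learning diverge \citep{baird}. Motivated by the Deep $Q$-Network \citep{mnih}, \citet{ccm} studied two remedies for this deadly triad. They showed that with linear features a target network alone can still diverge, and that stability is restored when the target network's output is truncated.

Truncation looks like just one of many ways to keep iterates bounded. The divergent example of \citet{ccm} has a single feature, and one may hope that a deep network, or some other well-designed class, would be stable without it. This raises the converse question: \textit{is truncation necessary?} We answer it both for a function class facing all Markov decision processes (MDPs) and for a single MDP. Our contributions are the following.

\begin{itemize}
\item \textbf{A Characterization of Stable Function Classes.} Among closed classes with an affine output layer, least-squares fitting with a target network is stable on all MDPs exactly when the class is closed under truncation (Theorem \ref{thm:main}). No convexity or smoothness is assumed. The necessity holds for each sampling distribution separately, and with finite batches from one trajectory. Thus every stable class of this kind that contains a linear class must also contain its truncations, which are the functions used by \citet{ccm}.

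\item \textbf{Consequences for Neural Networks and Regularizers.} Under-parameterized tanh, sigmoid, and softplus networks are unstable (Corollary \ref{co:smooth}). Every ReLU network whose width is at least three times its depth can diverge at $\gamma=0.99$ under uniform sampling (Corollary \ref{co:relu}). A regularizer that scales quadratically gives stability at all strengths exactly when truncation never increases it (Proposition \ref{prop:penalty}).

\item \textbf{A Sharp Threshold on a Given MDP.} If the function approximation error of \citet{ccm} is below $\gamma/(1+\gamma)$, a finite-sample bound of the same form as theirs holds with no truncation. The constant cannot be increased (Theorem \ref{thm:instance}).
\end{itemize}

\subsection{Related Work}

\textbf{Counter-Examples and Averagers.} Fitted value iteration was shown to diverge for particular approximators by \citet{boyan}, experimentally, and by \citet{tvr}. \citet{gordon} proved convergence for approximators that are non-expansive in the $\ell_\infty$-norm, and explained how an approximator that exaggerates its targets can be made to fail. Proposition \ref{prop:diverge} is a version of that idea. Non-expansive schemes are developed further by \citet{wang}. \citet{ernst} observed that regression trees keep the iterates bounded, and \citet{munos} work with uniformly bounded classes. These works give sufficient conditions and examples. They do not identify the classes for which least squares is stable.

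\textbf{Analyses of Target Networks.} For a fixed MDP with linear features, \citet{perdomo} characterize the success of fitted $Q$-iteration for policy evaluation by a spectral condition, and \citet{lee} gives joint spectral radius conditions for control. \citet{fellows} treat nonlinear approximation under regularity and conditioning assumptions, and \citet{zhang} add ridge regularization. \citet{che} prove that a target network suffices for over-parameterized linear features under full coverage. Corollary \ref{co:smooth} shows that, for smooth networks, over-parameterization is necessary.

\textbf{Guarantees Without Truncation.} \citet{agarwal} obtain finite-sample bounds using a target network and reverse experience replay when the inherent Bellman error is zero. Theorem \ref{thm:instance} allows a positive error, up to the exact threshold. Its proof uses the positive homogeneity of Bellman backups, which was also exploited by \citet{zanette}.

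\textbf{Markovian Functionals.} A link between truncation and $\ell_\infty$-bounds is classical under convexity. It appears in \citet{beurling} for quadratic forms, in \citet{douglas} for linear projections, and in \citet{barthelemy} and \citet{cipriani} for convex functionals. Neural network classes are not convex, and their least-squares fits can be multi-valued and discontinuous. We handle this by differentiating a distance along a path, as in the flow-invariance theorems of \citet{bony} and \citet{brezis}.

\section{Background on $Q$-Learning and Function Classes}
Consider an MDP with finite state space $\mathcal{S}$, finite action space $\mathcal{A}$, transition matrices $\{P_a\}$, reward $\mathcal{R}:\mathcal{S}\times\mathcal{A}\to[0,1]$, and discount factor $\gamma\in(0,1)$. To include episodic tasks, we allow the rows of $P_a$ to sum to less than one. The missing mass is the probability that the episode ends, after which the trajectory restarts from a fixed distribution. We set $I_k=0$ if the episode ends at step $k$, and $I_k=1$ otherwise. The Bellman operator
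\[
[\Hb(Q)](s,a)=\mathcal{R}(s,a)+\gamma\sum_{s'}P_a(s,s')\max_{a'}Q(s',a')
\]
is a $\gamma$-contraction in $\|\cdot\|_\infty$. Its fixed point $Q^*$ has entries in $[0,r]$, where $r=1/(1-\gamma)$. Samples come from one trajectory of a behavior policy that gives every action positive probability and makes $\{S_k\}$ irreducible and aperiodic.

A function class is a set $\F\subseteq\R^{\X}$, where $\X$ is a finite set of inputs. Each MDP comes with a feature map $\phi:\mathcal{S}\times\mathcal{A}\to\X$, and $f\in\F$ represents the $Q$-function $f\circ\phi$.

\begin{assumption}\label{as:class}
The class $\F$ is nonempty and closed, and $af+b\in\F$ for all $f\in\F$ and $a,b\in\R$.
\end{assumption}

This holds for linear classes with an intercept, for regression trees of a given size, and for the closure of any neural network class with an affine output layer.

For $c>0$, write $\ceil{f}_c=\max(-c,\min(f,c))$. We call $\F$ \textit{closed under truncation} if $\ceil{f}_c\in\F$ for all $f\in\F$ and $c>0$. A \textit{sampling distribution} is a probability vector $w$ on $\X$ with positive entries. We write $\|f\|_w^2=\sum_xw(x)f(x)^2$, and $\mathrm{dist}_w$ for the corresponding distance.

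\section{Algorithm and Main Results}
We first describe the algorithm and then state the results. All proofs are in the Appendix.

\subsection{$Q$-Learning with a Target Network}
We study $Q$-learning with a target network in which the inner loop is solved to global optimality, as in \citet{fan}. Any instability is then due to the function class and not to the optimizer.

\begin{algorithm}[h]
\caption{$Q$-Learning with a Function Class $\F$ and a Target Network}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} number of rounds $T$, batch size $K$, and $f_0=0$
\FOR{$t=0,1,\dots,T-1$}
\STATE Set $Q_t=f_t\circ\phi$ and observe the next $K$ transitions of the trajectory
\STATE $Y_k=\mathcal{R}(S_k,A_k)+\gamma I_k\max_{a'}Q_t(S_{k+1},a')$ for $k=0,\dots,K-1$
\STATE $f_{t+1}\in\arg\min_{f\in\F}\frac1K\sum_k\big(f(\phi(S_k,A_k))-Y_k\big)^2$
\ENDFOR
\STATE \textbf{Output:} $Q_T=f_T\circ\phi$
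\end{algorithmic}
\end{algorithm}

Ties in line 5 are broken in favor of the smallest $\ell_\infty$-norm. The minimum can fail to be attained only if the batch misses some input, and in that case we keep $f_{t+1}=f_t$. We also allow $K=\infty$, meaning that the average is replaced by its stationary expectation.

We call $\F$ \textit{stable} if the iterates are almost surely bounded for every MDP, behavior policy, and $K$. We say that the algorithm \textit{diverges} on an MDP if there are $\rho>1$ and $K_0<\infty$ with the following property. For every $K\in[K_0,\infty]$, and under any measurable tie-breaking rule, the iterates are almost surely unbounded and
\[
\E[\|Q_T-Q^*\|_\infty]\geq\rho^T-r\qquad\text{for all }T\geq1.
\]

\subsection{Stability Is Equivalent to Closure Under Truncation}
A small family of MDPs suffices to test stability. Given $y\in[0,1]^{\X}$ and a sampling distribution $w$, let $\mathcal{M}(y,w)$ be the MDP with one state and action space $\X$. Action $x$ has input $x$, pays $y(x)$, and lets the episode continue with probability $y(x)$. The behavior policy is $w$.

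We measure how far $\F$ is from being closed under truncation by
\[
\Delta_w(\F)=\sup\left\{\frac{\mathrm{dist}_w(\ceil{f}_c,\F)^2}{\|f\|_w^2-\|\ceil{f}_c\|_w^2}\;:\;f\in\F,\ f\geq0,\ 0<c<\max_xf(x)\right\}\in[0,1].
\]

\begin{theorem}\label{thm:main}
Under Assumption \ref{as:class}, the class $\F$ is stable if and only if it is closed under truncation. More precisely:
\begin{enumerate}[(1)]
\item If $\F$ is closed under truncation, then $\|Q_t\|_\infty\leq r$ for all $t$, on every MDP and every sample path.
\item If it is not, then $\Delta_w(\F)>0$ for every sampling distribution $w$. Moreover, whenever
\[
\frac{1}{1+\Delta_w(\F)}<\gamma<1,
\]
there is a non-negative $f\in\F$ such that Algorithm \ref{alg:main} diverges on $\mathcal{M}(\ceil{f}_1,w)$.
\end{enumerate}
\end{theorem}

Part (1) is elementary, and the substance of the theorem is Part (2). It shows that no fixed choice of sampling distribution makes up for a missing truncation. It is also informative at a fixed $\gamma$. If the algorithm diverges on none of the MDPs $\mathcal{M}(y,w)$, then every non-negative $f\in\F$ satisfies
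\[
\mathrm{dist}_w(\ceil{f}_c,\F)\leq\sqrt{(1-\gamma)/\gamma}\;\|f\|_w\qquad\text{for all }c>0 .
\]
So a class that is safe at long horizons must come close to representing its own truncations.

\subsection{Consequences}
The first consequence is that every class has a unique minimal repair, obtained by adding two trainable parameters.

\begin{corollary}\label{co:hull}
Let $\F$ satisfy Assumption \ref{as:class}, and let $\F^{\mathrm{tr}}$ be the closure of $\{b+\ceil{f}_c: f\in\F,\ b\in\R,\ c>0\}$. Among the classes that satisfy Assumption \ref{as:class} and contain $\F$, the class $\F^{\mathrm{tr}}$ is the smallest stable one. On the MDPs of Theorem \ref{thm:main}(2), Algorithm \ref{alg:main} with the class $\F^{\mathrm{tr}}$ and $K=\infty$ converges to $Q^*$.
\end{corollary}

In the next two results, $\F$ is the closure of the set of functions computed on $\X$ by a fully connected network with biases and an affine output layer.

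\begin{corollary}\label{co:smooth}
Let $\X\subset\R^d$ be the vertex set of a polytope, such as any set of unit vectors or of binary vectors. Consider a network of any depth with tanh, sigmoid, or softplus activations and fewer than $|\X|$ parameters. For every sampling distribution $w$ and every $\gamma$ close enough to $1$, Algorithm \ref{alg:main} diverges on some $\mathcal{M}(y,w)$.
\end{corollary}

For ReLU networks we obtain a threshold that does not depend on the size of the network.

\begin{corollary}\label{co:relu}
Consider a ReLU network with scalar input and $L\geq1$ hidden layers of width $m\geq3L$. Let $\X$ be the equispaced grid of $4m^L+1$ points in $[0,1]$, and let $w$ be uniform. For every $\gamma>80/81$, and in particular for $\gamma=0.99$, Algorithm \ref{alg:main} diverges on some $\mathcal{M}(y,w)$.
\end{corollary}

The same criterion governs regularization. Let $\Omega:\R^{\X}\to[0,\infty]$ be lower semicontinuous, with
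\begin{equation}\label{eq:homog}
\Omega(0)=0,\qquad\Omega(af+b)=a^2\,\Omega(f)\quad\text{for all }a\neq0,\ b\in\R .
\end{equation}
Ridge and kernel ridge penalties with a free intercept are examples, but $\Omega$ need not be convex.

\begin{proposition}\label{prop:penalty}
In line 5 of Algorithm \ref{alg:main}, add $\eta\,\Omega(f)$ to the loss and minimize over $\R^{\X}$.
\begin{enumerate}[(1)]
\item If $\Omega(\ceil{f}_c)\leq\Omega(f)$ for all $f$ and $c$, then $\|Q_t\|_\infty\leq r$ for all $t$, for every $\eta>0$ and every MDP.
\item Otherwise, for every $w$, every small enough $\eta>0$, and every $\gamma$ close enough to $1$ (depending on $w$ and $\eta$), the algorithm diverges on some $\mathcal{M}(y,w)$.
\end{enumerate}
\end{proposition}

\subsection{Finite-Sample Guarantees Without Truncation}
We now ask on which MDPs truncation is needed. For this we return to the linear setting of \citet{ccm} and drop Assumption \ref{as:class}. Let $\Phi$ have full column rank and rows $\phi(s,a)^\top$ with $\|\phi(s,a)\|_1\leq1$, and let $\W$ be its range. Let $D$ be the diagonal matrix of stationary state-action probabilities, $\Proj$ the $D$-orthogonal projection onto $\W$, and $\lambda_{\min}$ the least eigenvalue of $\Phi^\top D\Phi$. Their function approximation error is
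\[
\Ea=\sup_{Q\in\W:\,\|Q\|_\infty\leq r}\big\|\ceil{\Proj\Hb(Q)}_r-\Hb(Q)\big\|_\infty .
\]
Their untruncated algorithm (their Algorithm 2) starts from $Q_0=0$ and replaces line 5 of Algorithm \ref{alg:main} by
\begin{equation}\label{eq:sgd}
\theta_0=0,\qquad\theta_{k+1}=\theta_k+\alpha\,\phi(S_k,A_k)\big(Y_k-\phi(S_k,A_k)^\top\theta_k\big),\qquad Q_{t+1}=\Phi\theta_K .
\end{equation}
Let $t_\alpha$ be the time $\{S_k\}$ needs to come within $\alpha\in(0,1)$ of stationarity in total variation, from the worst initial state. For $K\geq t_\alpha+1$, define $\sigma>0$ by
\[
\sigma^2=\frac{4}{\lambda_{\min}}\left[(1-\lambda_{\min}\alpha)^{K-t_\alpha-1}+\frac{130\,\alpha(t_\alpha+1)}{\lambda_{\min}}\right].
\]

\begin{theorem}\label{thm:instance}
Consider the untruncated algorithm \eqref{eq:sgd}.
\begin{enumerate}[(1)]
\item Suppose $\Ea<\gamma/(1+\gamma)$, and let $\xi=1-\frac{1+\gamma}{\gamma}\Ea$. If $\sigma\leq\xi(1-\gamma)/2$, then for all $T\geq0$,
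\[
\E[\|Q_T-Q^*\|_\infty]\leq\underbrace{\frac{\left(1-\xi(1-\gamma)/2\right)^T}{1-\gamma}}_{\text{outer loop}}+\underbrace{\frac{2\sigma}{\xi(1-\gamma)^2}}_{\text{inner loop}}+\underbrace{\frac{4\,\Ea}{\xi(1-\gamma)}}_{\text{approximation}} .
\]
\item For every $\gamma\in(0,1)$ and $\epsilon>0$, there is an MDP with one feature and $\Ea\leq\gamma/(1+\gamma)+\epsilon$ on which $\E[\|Q_T-Q^*\|_\infty]\to\infty$ whenever $\sigma$ is small enough.
\end{enumerate}
\end{theorem}

Since $t_\alpha=\mathcal{O}(\log(1/\alpha))$, the first two terms fall below $\epsilon$ with $TK=\tilde{\mathcal{O}}(\epsilon^{-2})$ samples. If $\Ea\leq\gamma/4$, then $\xi\geq1/2$, and the last term is within a factor of $8$ of the term $r\,\Ea$ in the bound of \citet{ccm}. Part (1) remains valid if the supremum defining $\Ea$ is taken over a larger set, as in their Appendix D.

To interpret the threshold, note that the constant guess $r/2$ is always within $r/2$ of $Q^*$. Theorem \ref{thm:instance} says that truncation can be needed for stability only when $r\,\Ea\geq\frac{2\gamma}{1+\gamma}\cdot\frac r2$. For $\gamma$ near $1$, these are MDPs on which the existing guarantee is hardly better than guessing.

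\section{Why Stability Forces Truncation}\label{sec:why}

\textbf{Summary.} Section \ref{subsec:overshoot} shows that a regression problem whose fit overshoots its targets yields a divergent MDP. Section \ref{subsec:path} shows that a missing truncation produces such a regression problem. Section \ref{subsec:inside} compares truncating inside the fit with truncating afterwards.

To treat classes and regularizers together, let $J:\R^{\X}\to[0,\infty]$ be lower semicontinuous and satisfy \eqref{eq:homog}, and let line 5 of Algorithm \ref{alg:main} minimize the loss plus $J$. A class corresponds to $J=0$ on $\F$ and $J=\infty$ elsewhere. A regularizer corresponds to $J=\eta\,\Omega$. Define
\[
\ell_w(y)=\min_{g\in\R^{\X}}\left\{\|g-y\|_w^2+J(g)\right\},
\]
and let $\Fit_w(y)$ be the set of minimizers. For a class, $\ell_w(y)=\mathrm{dist}_w(y,\F)^2$.

\subsection{From Overshoot to Divergence}\label{subsec:overshoot}
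On $\mathcal{M}(y,w)$ the Bellman operator is
\begin{equation}\label{eq:rankone}
\Hb(f)=\big(1+\gamma\max_xf(x)\big)\,y .
\end{equation}
Every round therefore poses the same regression problem at a new scale. If the fit of $y$ has maximum $\lambda$, then with $K=\infty$ the value $V_t=\max_xf_t(x)$ obeys $V_{t+1}=\lambda(1+\gamma V_t)$. The resulting growth survives sampling noise and ties.

\begin{proposition}\label{prop:diverge}
Let $y\in[0,1]^{\X}$. If every $g\in\Fit_w(y)$ has $\max_xg(x)>1/\gamma$, then the algorithm diverges on $\mathcal{M}(y,w)$.
\end{proposition}

\subsection{From a Missing Truncation to Overshoot}\label{subsec:path}
Suppose $f\in\F$ is non-negative and $\ceil{f}_c\notin\F$. It is tempting to use $\ceil{f}_c$ as the target. However, a non-convex class may fit this target with an unrelated function that does not overshoot.

Instead, we lower the truncation level $u$ continuously from $\max_xf(x)$ to $c$. The distance from $\ceil{f}_u$ to the class starts at zero and ends positive, so it increases at some level. Only the truncated coordinates move, and they move down. Hence the distance can increase only if the best fit lies \textit{above} the target on one of them. Those coordinates are where the target is largest, so the fit overshoots.

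\begin{proposition}\label{prop:path}
Let $z\in\R^{\X}$ be non-negative, and let $c>0$ and $\kappa\geq0$. Suppose that
\begin{equation}\label{eq:gain}
\ell_w(\ceil{z}_c)-\ell_w(z)>\kappa\left(\|z\|_w^2-\|\ceil{z}_c\|_w^2\right).
\end{equation}
Then for some $u\geq c$, every $g\in\Fit_w(\ceil{z/u}_1)$ has $\max_xg(x)>1+\kappa$.
\end{proposition}

Together, the two propositions show that \eqref{eq:gain} with $\kappa=1/\gamma-1$ implies divergence.

\subsection{Truncating Inside the Fit or After It}\label{subsec:inside}
\citet{ccm} truncate after fitting, whereas $\F^{\mathrm{tr}}$ makes truncation part of the fit. Both keep the iterates bounded, but their accuracy can be very different.

\begin{example}
Let $\F$ consist of the affine functions on $\X=\{0,1,2\}$, let $w$ be uniform, and let $y=(0,1,1)$. The fit of $y$ is $g=(1/6,\,2/3,\,7/6)$, and on $\mathcal{M}(y,w)$ we have $Q^*=ry$. Take $\gamma>6/7$ and $K=\infty$. Without truncation the algorithm diverges. With truncation at level $r$ after the fit, $V_{t+1}=\min\{r,\frac76(1+\gamma V_t)\}$ reaches $r$ in finitely many rounds. The estimate then settles at $\ceil{rg}_r$, whose error is $r/3$. With truncation inside the fit, the estimate converges to $Q^*$.
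\end{example}

\section{Conclusion and Future Work}
For least-squares fitting with an affine output layer, a target network gives stability on all MDPs exactly when the function class is closed under truncation. With linear features on a given MDP, truncation is dispensable up to the approximation error $\gamma/(1+\gamma)$, and in general not beyond it.

Theorem \ref{thm:main} concerns boundedness, not accuracy, and its counter-examples use episodes that can end. It also assumes that each regression is solved globally. It would be interesting to know which criterion applies when a neural network is trained by finitely many gradient steps, since early stopping acts as a regularizer that need not satisfy \eqref{eq:homog}.

\appendix

\section{Proof of Theorem \ref{thm:main}}
We begin with three facts about the regression problem of Section \ref{sec:why}.
\begin{enumerate}[(a)]
\item The objective is lower semicontinuous and coercive, so $\Fit_w(y)$ is nonempty. Comparison with $g=0$ shows that each $g\in\Fit_w(y)$ has $\|g-y\|_w\leq\|y\|_w$.
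\item By (a), when $y$ ranges over a bounded set, $g$ may be restricted to a bounded set. There $\ell_w$ is a minimum of uniformly Lipschitz functions of $y$. Hence $\ell_w$ is locally Lipschitz.
\item By \eqref{eq:homog}, $\Fit_w(ay+b)=a\,\Fit_w(y)+b$ and $\ell_w(ay+b)=a^2\ell_w(y)$ for $a\neq0$.
\end{enumerate}

\subsection{Lowering the Truncation Level (Proof of Proposition \ref{prop:path})}
Let $M=\max_xz(x)$. Inequality \eqref{eq:gain} forces $M>c$. Suppose the conclusion fails. Since $\ceil{z}_u=u\ceil{z/u}_1$, fact (c) gives for every $u\in[c,M]$ some $g_u\in\Fit_w(\ceil{z}_u)$ with $\max_xg_u(x)\leq(1+\kappa)u$.

By (b), the function $h(u)=\ell_w(\ceil{z}_u)$ is Lipschitz on $[c,M]$. For almost every $u\in(c,M)$, therefore, $h$ is differentiable at $u$ and $u$ is not a value of $z$. Fix such a $u$. The function
\[
v\mapsto\|g_u-\ceil{z}_v\|_w^2+J(g_u)-h(v)
\]
is non-negative, vanishes at $v=u$, and is differentiable there. Its derivative at $u$ is thus zero, which gives
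\[
h'(u)=2\sum_{x:\,z(x)>u}w(x)\big(u-g_u(x)\big)\geq-2\kappa u\sum_{x:\,z(x)>u}w(x).
\]
Integrating over $[c,M]$, we obtain
\[
\ell_w(\ceil{z}_c)-\ell_w(z)=-\int_c^Mh'(u)\,du\leq\kappa\sum_{x:\,z(x)>c}w(x)\big(z(x)^2-c^2\big)=\kappa\left(\|z\|_w^2-\|\ceil{z}_c\|_w^2\right).
\]
This contradicts \eqref{eq:gain}. \qed

\subsection{Analysis of the One-State MDP (Proof of Proposition \ref{prop:diverge})}
\textit{Overshoot is robust.} We claim that there are $\lambda>1/\gamma$ and $\delta\in(0,\min_xw(x))$ such that, for sampling distributions $w'$,
\begin{equation}\label{eq:robust}
\|w'-w\|_\infty\leq\delta,\quad\|y'-y\|_\infty\leq\delta,\quad g\in\Fit_{w'}(y')\quad\Longrightarrow\quad\max_xg(x)\geq\lambda .
\end{equation}
If not, there are $(w_j,y_j)\to(w,y)$ and $g_j\in\Fit_{w_j}(y_j)$ with $\max_xg_j(x)\leq1/\gamma+1/j$. By (a), a subsequence of $\{g_j\}$ converges to some $g$. For any $g'$, lower semicontinuity lets us pass to the limit in
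\[
\|g_j-y_j\|_{w_j}^2+J(g_j)\leq\|g'-y_j\|_{w_j}^2+J(g').
\]
Hence $g\in\Fit_w(y)$ and $\max_xg(x)\leq1/\gamma$, contrary to the hypothesis.

\textit{The value stays non-negative.} Let $V_t=\max_xf_t(x)$, so $V_0=0$. If $V_t\geq0$, the targets $Y_k=y(A_k)+\gamma I_kV_t$ are non-negative. Adding a constant does not change $J$, so every minimizer in line 5 has the same batch average as the targets. Thus $V_{t+1}\geq0$. This also holds when the algorithm keeps $f_{t+1}=f_t$.

\textit{The value grows.} On $\mathcal{M}(y,w)$ the pairs $(A_k,I_k)$ are i.i.d. In batch $t$, let $\hat w(x)$ be the frequency of action $x$, and let $\hat y(x)$ be the average of $I_k$ over its occurrences. Let $G_t$ be the event that $\|\hat w-w\|_\infty\leq\delta$ and $\|\hat y-y\|_\infty\leq\delta$. On $G_t$ every action occurs, and up to an additive constant the loss in line 5 is
\[
\|f-(1+\gamma V_t)y'\|_{\hat w}^2,\qquad\text{where }y'=\frac{y+\gamma V_t\hat y}{1+\gamma V_t}.
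\]
Since $\|y'-y\|_\infty\leq\delta$, fact (c) and \eqref{eq:robust} give
\begin{equation}\label{eq:growth}
V_{t+1}\geq\lambda(1+\gamma V_t)\,\mathbb{I}_{G_t}.
\end{equation}

Choose $q<1$ with $\rho:=\gamma\lambda q>1$. By the law of large numbers, there is $K_0$ such that $\mathbb{P}(G_t)\geq q$ for all $K\geq K_0$. When $K=\infty$, the event $G_t$ is certain. As $G_t$ is independent of $V_t$, we get $\E[V_{t+1}]\geq\lambda q(1+\gamma\E[V_t])$, and so $\E[V_T]\geq\rho^T$ for $T\geq1$. The required bound follows from $\|Q_T-Q^*\|_\infty\geq V_T-r$.

Finally, the events $G_t$ are independent, so almost surely they occur in arbitrarily long runs. By \eqref{eq:growth}, a run of length $j$ ends with a value of at least $(\gamma\lambda)^j$. Hence the iterates are almost surely unbounded. \qed

\subsection{Combining the Two Steps}\label{ap:combine}
\textit{Part (1).} Suppose $\|f_t\|_\infty\leq r$, which holds for $t=0$. Then $|Y_k|\leq1+\gamma r=r$. Replacing $f\in\F$ by $\ceil{f}_r\in\F$ therefore increases no term of the loss. So the minimum over the nonempty compact set $\{f\in\F:\|f\|_\infty\leq r\}$ is the minimum over $\F$. The tie-breaking rule then gives $\|f_{t+1}\|_\infty\leq r$.

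\textit{Part (2).} Fix $f$ and $c\in\R$. For all large $b$ we have $f+b\geq0$, $c+b>0$, and
\begin{equation}\label{eq:onesided}
\min(f,c)=\ceil{f+b}_{c+b}-b,\qquad\max(f,c)=-\min(-f,-c).
\end{equation}
Every truncation is thus a composition of shifts, sign changes, and truncations of non-negative functions. If $\F$ is not closed under truncation, it follows that $\ceil{z}_c\notin\F$ for some non-negative $z\in\F$ and some $0<c<\max_xz(x)$. Since $\F$ is closed, $\Delta_w(\F)>0$ for every $w$.

Now let $\gamma>1/(1+\Delta_w(\F))$, so that $\kappa:=1/\gamma-1<\Delta_w(\F)$. Because $\ell_w$ vanishes on $\F$, inequality \eqref{eq:gain} holds for some non-negative $z\in\F$ and some $c>0$. Take $u$ from Proposition \ref{prop:path} and put $f=z/u\in\F$. Proposition \ref{prop:diverge} gives divergence on $\mathcal{M}(\ceil{f}_1,w)$. \qed

\section{Proofs of the Consequences}

\subsection{Proof of Corollary \ref{co:hull}}
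By Assumption \ref{as:class}, the functions $b+\ceil{f}_c$ are exactly the members of $\F$ clipped to bounded intervals, and they include the constants. This family contains $\F$ and is invariant under $f\mapsto af+b$. It is closed under truncation, because clipping twice gives either a clipping or a constant. These properties pass to the closure, so $\F^{\mathrm{tr}}$ is stable by Theorem \ref{thm:main}(1).

By Theorem \ref{thm:main}(2), any stable class that satisfies Assumption \ref{as:class} is closed under truncation. If it contains $\F$, it therefore contains $\F^{\mathrm{tr}}$.

If $y=\ceil{f}_1$ with $f\in\F$, then by \eqref{eq:rankone} every Bellman backup on $\mathcal{M}(y,w)$ lies in $\F^{\mathrm{tr}}$. With $K=\infty$, the algorithm is then exact value iteration. \qed

\subsection{Proof of Corollary \ref{co:smooth}}
Let $F:\R^p\to\R^{\X}$ map the parameters to the network's outputs on $\X$. This map is real analytic, and it is definable in the real field with exponentiation. That structure is o-minimal \citep{wilkie}. In an o-minimal structure, a definable subset of $\R^j$ with empty interior is nowhere dense \citep[Chapter 4]{dries}.

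Let $j\leq p<|\X|$ be the largest rank attained by the Jacobian $F'(\theta)$. At a point of rank $j$, some coordinate vector $e_x$ lies outside the range of $F'(\theta)$. So some minor of order $j+1$ of the matrix $[F'(\theta),\,-e_x]$ is not identically zero. By analyticity, it is nonzero on a dense set of $\theta$. Let $\pi:\R^{\X}\to\R^{j+1}$ keep the rows of this minor.

The set of $\theta$ for which $x$ is the unique maximizer of $F(\theta)$ is open. It is also nonempty: the vertex $x$ uniquely maximizes a linear functional on $\X$, and we can pass this functional through one strictly increasing neuron in each layer. Hence the minor is nonzero somewhere on the open set
\[
U=\Big\{(\theta,s):0<s<F(\theta)(x)-\max_{x'\neq x}F(\theta)(x')\Big\}.
\]

Suppose $\F$ is closed under truncation. For $(\theta,s)\in U$, identity \eqref{eq:onesided} gives
\[
F(\theta)-se_x=\min\big(F(\theta),\,F(\theta)(x)-s\big)\in\F .
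\]
The map $(\theta,s)\mapsto\pi(F(\theta)-se_x)$ is a submersion at some point of $U$. Therefore $\pi(\F)$ has nonempty interior.

On the other hand, $\pi\circ F$ has rank at most $j$ everywhere, so its image has measure zero by Sard's theorem. This image is definable, hence nowhere dense. Its closure contains $\pi(\F)$, which is a contradiction. So $\F$ is not closed under truncation, and Theorem \ref{thm:main}(2) applies. \qed

\subsection{Proof of Corollary \ref{co:relu}}
We use sawtooth functions and count linear pieces, as in \citet{telgarsky}. Let $N=m^L$ and $n=4N+1$. The function
\[
x\mapsto mx^++2m\sum_{i=1}^{m-1}(-1)^i(x-i/m)^+
\]
uses $m$ ReLUs and maps each interval $[i/m,(i+1)/m]$ affinely onto $[0,1]$. Four times its $L$-fold composition is a member $f$ of $\F$ whose values on the grid are $0,1,2,3,4,3,2,1,0,1,\dots$. Let $h=\max(1,\min(f,3))$.

\textit{The function $h$ is far from the class.} Each hidden layer splits each existing linear piece into at most $m+1$ pieces. So a network has at most $(m+1)^L\leq e^{1/3}N\leq1.4N$ pieces. Divide $[0,1]$ into $2N$ equal intervals, each containing three grid points. The network is affine on at least $2N-(1.4N-1)\geq0.6(N+1)$ of them.

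On each interval the second difference of $h$ is $\pm1$. Where the network is affine, its errors $d_0,d_1,d_2$ at the three points thus satisfy, by the Cauchy--Schwarz inequality,
\[
1=(d_0-2d_1+d_2)^2\leq8\left(\tfrac12d_0^2+d_1^2+\tfrac12d_2^2\right).
\]
Each endpoint belongs to at most two intervals. Summing, and passing to the closure of the class, we get
\begin{equation}\label{eq:far}
\ell_w(h)\geq\frac{0.6(N+1)}{8n}=\frac1{80}\cdot\frac{6(N+1)}{n}.
\end{equation}

\textit{Two truncations lead from $f$ to $h$.} Let $n_+$ and $n_-$ count the grid points where $f=4$ and $f=0$. Then $n_++n_-=N+1$ and $n_+\leq n_-$. Put $z=3-\ceil{f}_3\geq0$, so that $\ceil{z}_2=3-h$.

Let $\kappa=1/\gamma-1<1/80$, and suppose that \eqref{eq:gain} fails both for $f$ at level $3$ and for $z$ at level $2$. Using fact (c) and $\ell_w(f)=0$, we find
\[
\ell_w(h)=\ell_w(\ceil{z}_2)\leq\ell_w(\ceil{f}_3)+\frac{5\kappa n_-}{n}\leq\frac{\kappa(7n_++5n_-)}{n}\leq\kappa\cdot\frac{6(N+1)}{n}.
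\]
This contradicts \eqref{eq:far}. So \eqref{eq:gain} holds in one of the two cases, and Propositions \ref{prop:path} and \ref{prop:diverge} give divergence. \qed

\subsection{Proof of Proposition \ref{prop:penalty}}
For Part (1), truncation at $r$ increases neither the loss nor the penalty. Their sum is lower semicontinuous, so it attains its minimum on $\{f:\|f\|_\infty\leq r\}$. The argument of Appendix \ref{ap:combine} then applies.

For Part (2), by \eqref{eq:homog} and \eqref{eq:onesided} there are $z\geq0$, $c>0$, and a number $\beta$ with $\Omega(z)<\beta<\Omega(\ceil{z}_c)$. By lower semicontinuity, there is $\delta>0$ such that $\Omega>\beta$ within $\|\cdot\|_w$-distance $\delta$ of $\ceil{z}_c$. For $J=\eta\,\Omega$ with $0<\eta\leq\delta^2/\beta$, we get
\[
\ell_w(\ceil{z}_c)\geq\min(\eta\beta,\delta^2)=\eta\beta>\eta\,\Omega(z)\geq\ell_w(z).
\]
Hence \eqref{eq:gain} holds for all small $\kappa>0$, and Propositions \ref{prop:path} and \ref{prop:diverge} apply. \qed

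\section{Proof of Theorem \ref{thm:instance}}
Write $\mathcal{E}=\Ea$ and $G(Q)=\Proj\Hb(Q)-\Hb(Q)$.

\subsection{The Outer Loop}
Let $r'=r-\mathcal{E}/\gamma$. Since $\mathcal{E}<\gamma$, we have $0<r'\leq r$. If $Q\in\W$ and $\|Q\|_\infty<r'$, then $\|\Hb(Q)\|_\infty<1+\gamma r'=r-\mathcal{E}$. By the definition of $\mathcal{E}$, this gives $\|\ceil{\Proj\Hb(Q)}_r\|_\infty<r$. No coordinate is truncated, and so $\|G(Q)\|_\infty\leq\mathcal{E}$. By continuity, the same bound holds when $\|Q\|_\infty=r'$.

Now take any $Q\in\W$, and put $s=(r+\|Q-Q^*\|_\infty)/r'$. Then $s\geq1$ and $\|Q/s\|_\infty\leq r'$. Because $\Hb(Q)-\Hb(0)$ is positively homogeneous in $Q$, we have $G(Q)=sG(Q/s)-(s-1)G(0)$. Hence $\|G(Q)\|_\infty\leq(2s-1)\mathcal{E}$. Combining this with the contraction property of $\Hb$ and the identity $\gamma+2\mathcal{E}/r'=1-\xi/r'$ yields
\begin{equation}\label{eq:outer}
\|\Proj\Hb(Q)-Q^*\|_\infty\leq\left(1-\frac{\xi}{r'}\right)\|Q-Q^*\|_\infty+\frac{2r\mathcal{E}}{r'}\qquad\text{for all }Q\in\W .
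\end{equation}

\subsection{The Inner Loop}
We use the following special case of a result of \citet{chensa}, in the form stated as Theorem B.1 of \citet{ccm}.

\begin{quote}
Let $\{Z_k\}$ be a finite, geometrically mixing Markov chain whose mixing time at precision $\alpha$ is $\tau_\alpha$. Suppose that, for every $z$, the map $F(\cdot,z)$ is $1$-Lipschitz in $\|\cdot\|_2$ and $\|F(0,z)\|_2\leq1$. Suppose the stationary mean $\bar F$ has a unique zero $x^*$ and satisfies $(x-x^*)^\top\bar F(x)\leq-\mu\|x-x^*\|_2^2$ with $\mu>0$. If $\alpha\tau_\alpha\leq\mu/130$, then the iterates $x_{k+1}=x_k+\alpha F(x_k,Z_k)$ started at $x_0=0$ satisfy, for $K\geq\tau_\alpha$,
\[
\E[\|x_K-x^*\|_2^2]\leq(\|x^*\|_2+1)^2\left[(1-\mu\alpha)^{K-\tau_\alpha}+130\,\alpha\tau_\alpha/\mu\right].
\]
\end{quote}

Condition on the history before round $t$. The targets satisfy $|Y_k|\leq1+\gamma\|Q_t\|_\infty\leq M$, where $M=r+\|Q_t-Q^*\|_\infty$. We apply the result to $x_k=\theta_k/M$ and $Z_k=(S_k,A_k,I_k,S_{k+1})$, with
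\[
F(x,Z_k)=\phi(S_k,A_k)\big(Y_k/M-\phi(S_k,A_k)^\top x\big).
\]
Both bounds on $F$ hold because $\|\phi(s,a)\|_2\leq1$. We may take $\mu=\lambda_{\min}\leq1$, and we have $\tau_\alpha\leq t_\alpha+1$. The stepsize condition follows from $\sigma\leq1$. Finally, $\Phi x^*=\Proj\Hb(Q_t)/M$ has $D$-weighted Euclidean norm at most $1$, so $\|x^*\|_2\leq\lambda_{\min}^{-1/2}$.

It follows that $\E[\|x_K-x^*\|_2^2]\leq\sigma^2$. Using $\|\Phi x\|_\infty\leq\|x\|_2$ and Jensen's inequality, and then averaging over the history, we obtain
\begin{equation}\label{eq:inner}
\E[\|Q_{t+1}-\Proj\Hb(Q_t)\|_\infty]\leq\sigma\big(r+\E[\|Q_t-Q^*\|_\infty]\big).
\end{equation}

\subsection{Proof of Part (1)}
Let $e_t=\E[\|Q_t-Q^*\|_\infty]$. Since $\sigma\leq\xi/(2r)\leq\xi/(2r')$, inequalities \eqref{eq:outer} and \eqref{eq:inner} give
\[
e_{t+1}\leq\left(1-\frac{\xi}{2r'}\right)e_t+\sigma r+\frac{2r\mathcal{E}}{r'} .
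\]
Iterating from $e_0\leq r$ and using $r'\leq r$, we conclude that
\[
e_T\leq\left(1-\frac{\xi}{2r}\right)^Tr+\frac{2\sigma r^2}{\xi}+\frac{4r\mathcal{E}}{\xi}.
\]
This is the stated bound. \qed

\subsection{Proof of Part (2)}
Take one state and three actions, with features $(1,a,0)$ and rewards $(1,\,a/(1+\gamma),\,0)$, where $0<a<1$. The first two actions never end the episode, and the third always does. The behavior policy is $(\delta,\,\frac12-\delta,\,\frac12)$. For $Q=\Phi\theta$,
\[
\Hb(Q)=\Big(1+\gamma\theta^+,\ \frac{a}{1+\gamma}+\gamma\theta^+,\ 0\Big),\qquad\Proj\Hb(Q)=\Phi\,(A+B\theta^+),
\]
where, with $\delta'=\frac12-\delta$,
\[
A=\frac{\delta+\delta'a^2/(1+\gamma)}{\delta+\delta'a^2},\qquad B=\gamma\,\frac{\delta+\delta'a}{\delta+\delta'a^2}.
\]

These formulas define $\mathcal{E}$, a supremum over $|\theta|\leq r$, as a continuous function of $(a,\delta)$ up to $\delta=0$. At $(a,\delta)=(\gamma,0)$ we have $A=1/(1+\gamma)$ and $B=1$, and the last two actions are fitted exactly. The error at the first action is
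\[
\min(r,\,A+\theta^+)-1-\gamma\theta^+ .
\]
This is piecewise linear in $\theta^+\in[0,r]$, with one kink at $r-A$. Its values at $0$, $r-A$, and $r$ are $-\gamma/(1+\gamma)$, $\gamma/(1+\gamma)$, and $0$. Thus $\mathcal{E}=\gamma/(1+\gamma)$ at this point.

Choose $a$ slightly below $\gamma$, and then $\delta>0$ small. Then $\mathcal{E}\leq\gamma/(1+\gamma)+\epsilon$, and $B>1$ because $B\to\gamma/a$ as $\delta\to0$.

Write $Q_t=\Phi\hat\theta_t$. The samples are i.i.d., so taking expectations in \eqref{eq:sgd} gives
\[
\E[\hat\theta_{t+1}\mid\hat\theta_t]=\big(1-(1-\alpha\lambda_{\min})^K\big)(A+B\hat\theta_t^+)\geq(1-\sigma^2)(A+B\hat\theta_t^+).
\]
Once $\sigma$ is small enough that $(1-\sigma^2)B>1$, it follows that $\E[\hat\theta_T]\to\infty$. Since $\|Q_T-Q^*\|_\infty\geq\hat\theta_T-r$, the proof is complete. \qed

\end{document}
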